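# Necessary Optimality Conditions for a Damped Cubic Schrödinger Equation with a Special Gradient Term and Square-Integrable Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We minimize an integral quality criterion for the cubic Schrödinger equation with a special gradient term in a smooth bounded domain of $\mathbb R^n$. The control is a complex potential, and the coefficient of the cubic term satisfies $\operatorname{Im}a_2>0$, $|\operatorname{Re}a_2|\le\sqrt3\operatorname{Im}a_2$. We allow any dimension, initial data in $L_2$, right-hand sides in $L_1(0,T;L_2)$ and potentials in $L_1(0,T;L_\infty)$. Every optimal control in a convex set is shown to satisfy a variational inequality with some solution of the conjugate problem. For compact, possibly non-convex, pointwise constraints and an $L_2$ penalty we obtain a pointwise minimum principle. If $n\le3$, the inequality for $a_2$ is strict, and the data and the control satisfy finite-energy conditions, then the conjugate problem has exactly one weak solution and the criterion is Fréchet differentiable at that control. This uniqueness can fail for rough right-hand sides when $n\ge3$, and for finite-energy data when $n\ge5$.

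**Keywords:** Schrödinger equation, Optimal control problem, Complex potential, Conjugate problem, Minimum principle

## Introduction

The determination of a potential in a Schrödinger equation is often posed as an optimal control problem. Here the equation contains a gradient term and a cubic term $a_2|\psi|^2\psi$, and the criterion measures the distance between the solutions of the first and second initial-boundary value problems. A criterion of this type was studied by Mahmudov (2010). For the equation with a gradient term, solvability was treated by Iskenderov et al. (2018) and existence of optimal controls by Salmanov (2020).

The closest work is Salmanov (2025), which derives the first variation and a variational inequality. It assumes $n=3$, $\operatorname{Re}a_2<0$, $\operatorname{Im}a_2\ge2|\operatorname{Re}a_2|$, initial data in $W_2^2$, right-hand sides with a square-integrable time derivative, and Lipschitz controls depending only on time. Its proof uses boundedness of the state and of the conjugate state.

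For the conservative equation in the whole space, optimality conditions were proved by Hintermüller et al. (2013). Barbu et al. (2018) treated $W_2^1$ data and energy-subcritical powers. Zhang (2020) treated $L_2$ data up to the mass-critical power, which for a cubic term means $n\le2$. These works rely on the Strichartz estimates of the whole space, and their controls are time-dependent amplitudes of fixed potentials.

We work in a smooth bounded domain and assume $\operatorname{Im}a_2>0$, $|\operatorname{Re}a_2|\le\sqrt3\operatorname{Im}a_2$. Theorem 4 gives the necessary condition in every dimension, for $L_2$ initial data, right-hand sides in $L_1(0,T;L_2)$ and potentials in $L_1(0,T;L_\infty)$. To our knowledge, no such condition was known for $L_2$ data above the mass-critical power. Theorem 3 gives Fréchet differentiability for $n\le3$ and $|\operatorname{Re}a_2|<\sqrt3\operatorname{Im}a_2$ under the finite-energy conditions (6). Both theorems contain their counterparts in Salmanov (2025). Damping is essential to our proofs, so the conservative equation is not covered.

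The main difficulty is that the conjugate problem has unbounded coefficients and can have many weak solutions (Theorem 2). We therefore do not differentiate the state with respect to the control. We derive an exact increment formula with an averaged conjugate equation, an idea used in shape optimization by Sturm (2015). A minimax argument (Fan, 1953) then selects one conjugate state for all variations. Uniqueness under (6) follows from a commutator argument in the spirit of DiPerna and Lions (1989) and Constantin et al. (1994), combined with an estimate of Blair et al. (2012). For the state equation we use the classical monotonicity method (Lions, 1969). The sector for $a_2$ is familiar from the Ginzburg–Landau equation (Okazawa & Yokota, 2002).

## Method

Let $D\subset\mathbb R^n$, $n\ge1$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Put $\Omega=D\times(0,T)$ and $S=\Gamma\times(0,T)$. We write
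$$(u,z)=\operatorname{Re}\int_Du\bar z\,dx,\quad \|u\|^2=(u,u),\quad L_qX=L_q(0,T;X),\quad CL_2=C([0,T];L_2(D)).$$
Let $\Delta_1$ and $\Delta_2$ be the Dirichlet and Neumann Laplacians, with form domains $X_1=\mathring W_2^1(D)$ and $X_2=W_2^1(D)$. Let $\mathcal U$ be the space of measurable functions $v=v_0+iv_1$ on $\Omega$ with
$$\|v\|_{\mathcal U}=\int_0^T\|v(\cdot,t)\|_{L_\infty(D)}\,dt<\infty .$$
Let $H$ be a real Hilbert space of complex functions on $\Omega$, $\omega\in H$ and $\alpha\ge0$. We minimize
$$J_\alpha(v)=\|\psi_1-\psi_2\|_{L_2(\Omega)}^2+\alpha\|v-\omega\|_H^2\tag{1}$$
over a set $V\subset\mathcal U\cap H$, where, for $p=1,2$,
$$i\partial_t\psi_p+a_0\Delta\psi_p+ia_1\cdot\nabla\psi_p-a\psi_p+v\psi_p+a_2|\psi_p|^2\psi_p=f_p\quad\text{in }\Omega,\tag{2}$$
$$\psi_p(\cdot,0)=\varphi_p,\qquad \psi_1|_S=0,\qquad \partial_\nu\psi_2|_S=0.\tag{3}$$
The function $a(x)$ and the vector field $a_1(x,t)$ are real. Throughout the paper we assume
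$$a_0>0,\qquad \operatorname{Im}a_2>0,\qquad \kappa:=2\operatorname{Im}a_2-|a_2|\ge0,\tag{4}$$
$$a\in L_\infty(D),\quad a_1,\nabla a_1\in L_\infty(\Omega),\quad a_1|_S=0,\quad \varphi_p\in L_2(D),\quad f_p\in L_1L_2.\tag{5}$$
The inequality $\kappa\ge0$ means $|\operatorname{Re}a_2|\le\sqrt3\operatorname{Im}a_2$. Some statements also require the finite-energy conditions
$$n\le3,\quad \kappa>0,\quad \varphi_p\in X_p,\quad f_p\in W_1^1(0,T;L_2)+L_1X_p,\quad \nabla v\in L_1L_3 .\tag{6}$$
Gradients are taken in $x$, so the last condition is automatic when $v=v(t)$. In Salmanov (2025), $H=W_2^1(0,T)\times W_2^1(0,T)$, the set $V$ is convex, and the hypotheses imply (4)–(6) for all $v\in V$.

Put $g(z)=-ia_2|z|^2z$. Its real derivative satisfies
$$g'(z)\xi=-ia_2(2|z|^2\xi+z^2\bar\xi),\qquad \operatorname{Re}\big(g'(z)\xi\,\bar\xi\big)\ge\kappa|z|^2|\xi|^2.\tag{7}$$
The bound is attained, so $g$ is monotone exactly when $\kappa\ge0$.

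We shall use the operators
$$Lw=\partial_tw-i\beta\Delta w+b\cdot\nabla w+cw,\qquad L^*w=-\partial_tw+i\beta\Delta w-\operatorname{div}(bw)+\bar cw,\tag{8}$$
where $\beta\in\mathbb R\setminus\{0\}$, $b$ has the properties of $a_1$, and $c\in\mathcal U$. Both $-L^*$ and the time reversal of $L^*$ have the same form as $L$. Equation (2) reads
$$L_v\psi_p+g(\psi_p)=-if_p,$$
where $L_v$ corresponds to $\beta=a_0$, $b=a_1$, $c=i(a-v)$. In the lemmas, the index $p$ of the boundary condition is fixed.

**Definition 1.** Let $F\in L_1(\Omega)$. A weak solution of $Lw=F$ is a weakly continuous map $w:[0,T]\to L_2(D)$ such that, for every complex eigenfunction $\eta$ of $\Delta_p$ and every $t$,
$$(w,\eta)\big|_0^t+\int_0^t(w,L^*\eta)\,ds=\int_0^t(F,\eta)\,ds .$$
A solution of the reduced problem (2), (3) is a pair of weak solutions $\psi_p\in L_4(\Omega)$ with $\psi_p(0)=\varphi_p$.

We write $w_k\rightharpoonup w$ if the $w_k$ are bounded in $L_\infty L_2$ and $(w_k(t),\eta)\to(w(t),\eta)$ uniformly in $t$ for each $\eta\in L_2(D)$. This convergence is metrizable on bounded sets.

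The following compactness principle is used repeatedly. Suppose that $Lw_k=F_k$, that $w_k$ is bounded in $L_\infty L_2$, and that $F_k$ is the sum of a sequence convergent in $L_1L_2$ and a sequence bounded in $L_{4/3}L_1$. Then a subsequence converges in the sense $\rightharpoonup$. This follows by applying the Arzelà–Ascoli theorem to each Fourier coefficient.

Let $R=(1-\delta\Delta_p)^{-1}$ for $0<\delta\le1$, let $m$ be the least integer greater than $n/4$, and put $c_0=\operatorname{Re}c-\frac12\operatorname{div}b$.

**Lemma 1.** Let $Lw=F$ and $L^*z=G$ weakly, with $F,G\in L_1(\Omega)$. Then, for every $t$,
$$(w,z)\big|_0^t=\lim_{\delta\to0}\int_0^t\big[(F,R^mz)-(R^mw,G)\big]ds,\tag{9}$$
$$\tfrac12\|w\|^2\big|_0^t+\int_0^t(c_0w,w)\,ds=\lim_{\delta\to0}\int_0^t(F,R^mw)\,ds.\tag{10}$$
If $w,z\in L_4(\Omega)$ and $F,G\in L_1L_2+L_{4/3}(\Omega)$, then $R^m$ and the limit signs can be omitted, and $w\in CL_2$.

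**Proof.** The operator $R^m$ maps $L_2$ into $W_2^{2m}\subset L_\infty$ and, by duality, $L_1$ into $L_2$. In both $L_2(D)$ and $L_4(D)$, $R$ is a contraction tending strongly to the identity. For $w\in L_2(D)$ we regard $b\cdot\nabla w$ as the functional $\eta\mapsto-(w,\operatorname{div}(b\eta))$ on $X_p$.

Since $b$ vanishes on $\Gamma$, integration by parts gives, for $u,\zeta\in W_2^2(D)$,
$$(\Delta u,b\cdot\nabla\zeta)+(b\cdot\nabla u,\Delta\zeta)=\operatorname{Re}\int_D\Big[\operatorname{div}b\,\nabla u\cdot\nabla\bar\zeta-\sum_{j,k}(\partial_jb_k+\partial_kb_j)\partial_ju\,\partial_k\bar\zeta\Big]dx.\tag{11}$$
For $u=Rw$ and $\zeta=R\eta$, substituting $w=u-\delta\Delta u$ and $\eta=\zeta-\delta\Delta\zeta$ yields
$$([R,b\cdot\nabla]w,\eta)=\delta\big[(\Delta u,b\cdot\nabla\zeta)+(b\cdot\nabla u,\Delta\zeta)+(\Delta u,\zeta\operatorname{div}b)\big].$$
As $\delta^{1/2}\|\nabla\zeta\|\le\|\eta\|$, it follows that
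$$\|[R,b\cdot\nabla]w\|\le C\big(\delta^{1/2}\|\nabla Rw\|+\|w-Rw\|\big).$$
By the spectral theorem, the right side is at most $C\|w\|$ and tends to zero. Expanding the commutator with $R^m$ into $m$ terms and using dominated convergence, we obtain
$$r_\delta:=[b\cdot\nabla+c,R^m]w\to0\quad\text{in }L_1L_2 .$$

Now put $u=R^mw$. Then $u_t\in L_1L_2$ and $Lu=R^mF+r_\delta$. The partial sums of the eigenfunction expansion of $u$ converge in $W_2^{2m}$, boundedly in $t$, and their time derivatives converge in $L_1L_2$. Thus $u$ may be used as a test function for $z$:
$$(R^mw,z)\big|_0^t=\int_0^t\big[(R^mF+r_\delta,z)-(R^mw,G)\big]ds.$$
This gives (9). The choice $z=w$, $G=2c_0w-F$ gives (10).

Under the additional assumptions we can pass to the limit under the integrals. Then $\|w(t)\|$ is continuous, and weak continuity gives $w\in CL_2$. This proves Lemma 1.

Put $\gamma(t)=\|c_0(\cdot,t)\|_{L_\infty(D)}$, $d=\gamma+c_0\ge0$ and $E(t)=\exp(-2\int_0^t\gamma)$. Whenever (10) holds without $R^m$, it is equivalent to
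$$\tfrac12E\|w\|^2\big|_0^t+\int_0^tE\,(dw,w)\,ds=\int_0^tE\,(F,w)\,ds.\tag{12}$$

A field $B(x,t)$ of real-linear maps of $\mathbb C$ is called *accretive* if $|B|\in L_2(\Omega)$ and $Q_B(\xi):=\operatorname{Re}(B\xi\,\bar\xi)\ge0$ for all $\xi$. Its transpose is denoted by $B^\top$.

**Lemma 2.** Let $B$ be accretive, $2\operatorname{Re}\mu\ge|\mu|>0$, $w^0\in L_2(D)$ and $F\in L_1L_2+L_{4/3}(\Omega)$. Then the problem
$$Lw+Bw+\mu|w|^2w=F,\qquad w(0)=w^0$$
has exactly one weak solution in $L_4(\Omega)$. It belongs to $CL_2$.

**Proof.** By the computation in (7), $\mathcal G(w)=Bw+\mu|w|^2w$ is pointwise monotone. It is also a bounded continuous map from $L_4(\Omega)$ to $L_{4/3}(\Omega)$. Uniqueness follows from (12) for the difference of two solutions.

Let $\Pi$ be the projection onto the first $N$ eigenfunctions of $\Delta_p$, and solve the Galerkin system
$$\Pi\big(Lw_N+\mathcal G(w_N)-F\big)=0,\qquad w_N=\Pi w_N,\qquad w_N(0)=\Pi w^0.$$
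Identity (12) holds for $w_N$ with $F-\mathcal G(w_N)$ in place of $F$. By Young's inequality, it bounds $w_N$ in $L_\infty L_2\cap L_4(\Omega)$. Along a subsequence, $w_N\rightharpoonup w$, $w_N\to w$ weakly in $L_4$, and $\mathcal G(w_N)\to\chi$ weakly in $L_{4/3}$. Hence $Lw=F-\chi$, and Lemma 1 applies to $w$.

Compare the identities (12) for $w_N$ and $w$ at $t=T$. Weak lower semicontinuity gives
$$\limsup\int_0^TE\,(\mathcal G(w_N),w_N)\,dt\le\int_0^TE\,(\chi,w)\,dt.$$
By monotonicity, $\int_0^TE\,(\chi-\mathcal G(z),w-z)\,dt\ge0$ for all $z\in L_4(\Omega)$. Taking $z=w\pm\theta\zeta$ and letting $\theta\downarrow0$ shows that $\chi=\mathcal G(w)$. This proves Lemma 2.

**Theorem 1.** Assume (4) and (5).

(a) For each $v\in\mathcal U$ the reduced problem has exactly one solution. The map $v\mapsto\psi_p$ is Lipschitz from bounded subsets of $\mathcal U$ into $CL_2$, and continuous from $\mathcal U$ into $L_4(\Omega)$.

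(b) If (6) holds, then $\psi_p\in L_\infty X_p$ and $|\psi_p||\nabla\psi_p|\in L_2(\Omega)$.

**Proof.** We omit the index $p$.

(a) Lemma 2 gives existence and uniqueness. Identity (12) bounds $\psi$ in $CL_2\cap L_4(\Omega)$ on bounded sets of controls. If $\psi',\psi''$ correspond to $v',v''$, then $u=\psi''-\psi'$ satisfies
$$L_{v'}u+g(\psi'')-g(\psi')=i(v''-v')\psi''.$$
Identity (12) and monotonicity give $\|u\|_{CL_2}\le C\|v''-v'\|_{\mathcal U}$. Moreover,
$$\operatorname{Im}a_2\,\|\psi\|_{L_4(\Omega)}^4=\tfrac12\|\varphi\|^2-\tfrac12\|\psi(T)\|^2-\int_\Omega\big(v_1-\tfrac12\operatorname{div}a_1\big)|\psi|^2dxdt-\int_0^T(if,\psi)\,dt .$$
The right side is continuous in $v$. Convergence of the controls therefore implies weak convergence of the states in $L_4(\Omega)$ together with convergence of their norms, and hence strong convergence.

(b) Write $f=f'+f''$ with $f'\in W_1^1(0,T;L_2)$ and $f''\in L_1X_p$. The Galerkin approximation $y=\psi_N$ satisfies $y_t=-iY+\Pi W$, where
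$$Y=-a_0\Delta y+\Pi(ay+f'),\qquad W=-a_1\cdot\nabla y+ivy-if''-g(y).$$
For $\mathcal E=\frac{a_0}2\|\nabla y\|^2+\frac12(ay,y)+(f',y)$ we obtain
$$\frac{d\mathcal E}{dt}=(Y,W)+(\partial_tf',y).$$
The quantities $\|y\|$, $\|ay+f'\|$ and $\|y\|_{L_4(\Omega)}$ are bounded independently of $N$ and $t$.

In $(-\Delta y,W)$ we use (11) for the gradient term and integrate by parts in the other terms. By (7) and the embedding $X_p\subset L_6$,
$$\frac{d\mathcal E}{dt}+a_0\kappa\big\||y|\nabla y\big\|^2\le k(t)\big(1+\|\nabla y\|^2\big)+C\|y\|_{L_6(D)}^3,$$
where $k\in L_1(0,T)$ does not depend on $N$. Interpolation and Young's inequality give
$$\|y\|_{L_6}^3\le C\big\||y|^2\big\|^{3/4}\big\||y|^2\big\|_{W_2^1}^{3/4}\le\varepsilon\big\||y|\nabla y\big\|^2+C_\varepsilon\big(1+\|y\|_{L_4(D)}^4\big).$$
Gronwall's lemma now bounds $y$ in $L_\infty X_p$ and $|y|\nabla y$ in $L_2(\Omega)$.

Along the subsequence of Lemma 2, $y(t)\to\psi(t)$ weakly in $X_p$ and strongly in $L_2(D)$ for each $t$. Hence $|y|\nabla y\to|\psi|\nabla\psi$ weakly in $L_1(\Omega)$, and both bounds pass to the limit. This proves Theorem 1.

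## Differentiability of the Functional and Necessary Conditions of Optimality

For $v\in\mathcal U$ and $p=1,2$, the conjugate problem is
$$i\partial_t\Phi_p+a_0\Delta\Phi_p+i\operatorname{div}(a_1\Phi_p)-a\Phi_p+\bar v\Phi_p+2\bar a_2|\psi_p|^2\Phi_p+a_2\psi_p^2\bar\Phi_p=2(-1)^p(\psi_1-\psi_2),\tag{13}$$
$$\Phi_p(\cdot,T)=0,\qquad \Phi_1|_S=0,\qquad \partial_\nu\Phi_2|_S=0.\tag{14}$$
Equation (13) can be written as
$$\big(L_v^*+g'(\psi_p)^\top\big)(i\Phi_p)=2(-1)^{p+1}(\psi_1-\psi_2).$$
Thus $w(t)=i\Phi_p(T-t)$ solves a problem of the form
$$Lw+Bw=F,\qquad w(0)=0,\tag{15}$$
with $B$ accretive and $F\in L_1L_2$. Definition 1 applies to (15), because $Bw\in L_2L_1$.

**Definition 2.** A weak solution of (15) is *dissipative* if, for every $t$,
$$\tfrac12E(t)\|w(t)\|^2+\int_0^tE\int_D\big(Q_B(w)+d|w|^2\big)dxds\le\int_0^tE\,(F,w)\,ds.\tag{16}$$
We denote by $\mathcal P(v)$ the set of pairs $\Phi=(\Phi_1,\Phi_2)$ solving (13), (14) for which both functions $i\Phi_p(T-t)$ are dissipative.

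Every dissipative solution satisfies $\sup_t\|w(t)\|\le2E(T)^{-1}\|F\|_{L_1L_2}$. This bound does not involve $B$.

**Lemma 3.** Let $L$ be fixed, $B$ accretive and $F\in L_1L_2$.

(a) Let $B_k\to B$ in $L_2(\Omega)$ with $B_k$ accretive, let $F_k\to F$ in $L_1L_2$, and let $w_k$ be corresponding dissipative solutions. Then, along a subsequence, $w_k\rightharpoonup w$, where $w$ is a dissipative solution of (15). If $w$ satisfies (16) with equality for all $t$, then $\sup_t\|w_k-w\|\to0$ along this subsequence.

(b) Problem (15) has a dissipative solution $w$ such that
$$\int_0^T(F,u)\,dt=\int_0^T(w,G)\,dt\tag{17}$$
whenever $u\in L_4(\Omega)$, $L^*u+B^\top u=G\in L_1L_2$ and $u(T)=0$.

**Proof.** (a) The compactness principle gives a subsequence with $w_k\rightharpoonup w$. Then $B_kw_k\to Bw$ weakly in $L_1(\Omega)$, so $w$ solves (15).

Let $A_k$ and $A$ be the nonnegative square roots of the symmetric parts of $B_k$ and $B$. Since $|A_k-A|\le C|B_k-B|^{1/2}$, we have $A_k\to A$ in $L_4(\Omega)$. By (16), $A_kw_k$ is bounded in $L_2(\Omega)$, so it converges weakly there to $Aw$. Likewise $d^{1/2}w_k\to d^{1/2}w$ weakly in $L_2(\Omega)$. As $Q_B(w)=|Aw|^2$, lower semicontinuity gives (16) for $w$.

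Suppose that equality holds for $w$. Then $w\in CL_2$. If $t_k\to t$, then $w_k(t_k)\to w(t)$ weakly. The same lower semicontinuity, applied to (16) at the times $t_k$, gives $\limsup\|w_k(t_k)\|\le\|w(t)\|$. Hence $w_k(t_k)\to w(t)$ strongly, which proves uniform convergence.

(b) By Lemma 2, the problem
$$Lw_\varepsilon+Bw_\varepsilon+\varepsilon|w_\varepsilon|^2w_\varepsilon=F,\qquad w_\varepsilon(0)=0$$
has a solution in $L_4(\Omega)$ for each $\varepsilon>0$. By (12), it satisfies (16) with the additional term $\varepsilon\int_0^tE\int_D|w_\varepsilon|^4$ on the left. Consequently
$$\big\|\varepsilon|w_\varepsilon|^2w_\varepsilon\big\|_{L_{4/3}(\Omega)}\le C\varepsilon^{1/4}.$$
This vanishing term does not affect the argument in (a), so a subsequence converges to a dissipative solution $w$. Since $w_\varepsilon$ and $u$ both lie in $L_4(\Omega)$, formula (9) gives
$$\int_0^T\big(F-\varepsilon|w_\varepsilon|^2w_\varepsilon,u\big)dt=\int_0^T(w_\varepsilon,G)\,dt.$$
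Letting $\varepsilon\to0$ yields (17). This proves Lemma 3.

The next lemma uses the following estimate of Blair et al. (2012, Theorem 2.1 with both exponents equal to 4). If $n=3$, $\lambda\ge1$, and $\eta$ is spectrally supported where $\lambda^2/4\le-\Delta_p\le4\lambda^2$, then, for either boundary condition,
$$\|e^{it\Delta_p}\eta\|_{L_4(D\times(0,1/\lambda))}\le C\lambda^{1/4}\|\eta\|.\tag{18}$$
For $n\le2$, (18) follows from the inequality $\|\eta\|_{L_4}^2\le C\|\eta\|\|\eta\|_{W_2^1}$.

**Lemma 4.** Let $n\le3$ and $F\in L_1L_2$. Suppose that $B\in L_\infty L_3$, $\nabla B\in L_2(\Omega)$, and $Q_B(\xi)\ge\kappa_0|B||\xi|^2$ for some $\kappa_0>0$. Then every weak solution of (15) belongs to $CL_2$ and satisfies (16) with equality. In particular, the weak solution is unique.

**Proof.** Let $w$ be a weak solution and put $u=Rw$. We first show that
$$\|u\|_{L_4(\Omega)}=o(\delta^{-1/4}),\qquad \|\nabla u\|_{L_4(\Omega)}=o(\delta^{-3/4})\qquad(\delta\to0).\tag{19}$$
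We have $w_t-i\beta\Delta w=F_1+F_2$, where
$$F_1=-b\cdot\nabla w-Bw\in L_\infty X_p^*,\qquad F_2=F-cw\in L_1L_2.$$
Here we used $|(Bw,\eta)|\le\|B\|_{L_3}\|w\|\|\eta\|_{L_6}$.

For $k\ge0$ let $P_k$ be the spectral projection onto $4^k\le1-\Delta_p<4^{k+1}$. Dominated convergence gives
$$\varepsilon_k^4:=\int_0^T\big(\|P_kw\|^4+2^{-4k}\|P_kF_1\|^4\big)dt+2^{-k}\|F_2\|_{L_1L_2}^4\to0.$$
Divide $(0,T)$ into $2^k$ equal intervals $I$. For any $s\in I$, Duhamel's formula, Minkowski's inequality and (18) give
$$\|P_kw\|_{L_4(D\times I)}\le C2^{k/4}\Big(\|P_kw(s)\|+\int_I\big(\|P_kF_1\|+\|F_2\|\big)dt\Big).$$
For $k=0$ this holds because $P_0$ has finite rank. Take fourth powers, average over $s\in I$, apply Hölder's inequality to the term with $F_1$, and sum over $I$. The result is $\|P_kw\|_{L_4(\Omega)}\le C2^{k/2}\varepsilon_k$.

The same argument applies after acting on the equation by $R$ or by $(1-\Delta_p)R$. Therefore
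$$\|P_ku\|_{L_4(\Omega)}+4^{-k}\|(1-\Delta)P_ku\|_{L_4(\Omega)}\le\frac{C2^{k/2}\varepsilon_k}{1+\delta4^k}.$$
Elliptic regularity in $L_4(D)$ and interpolation then give
$$\|\nabla P_ku\|_{L_4(\Omega)}\le\frac{C2^{3k/2}\varepsilon_k}{1+\delta4^k}.$$
For $j=\frac12$ and $j=\frac32$, the numbers $(\delta^{1/2}2^k)^j/(1+\delta4^k)$ have a sum over $k$ bounded independently of $\delta$, and each tends to zero with $\delta$. Since $\varepsilon_k\to0$, summation over $k$ proves (19).

For almost every $t$ we have $B^\top u\in X_p$. Substituting $w=u-\delta\Delta u$ and integrating by parts, we find
$$(Bw,u)=\int_DQ_B(u)\,dx+\delta\sum_j\int_DQ_B(\partial_ju)\,dx+\delta\sum_j\big((\partial_jB)\partial_ju,u\big).\tag{20}$$
The norm of the last term in $L_1(0,T)$ is at most
$$C\delta\|\nabla B\|_{L_2(\Omega)}\|\nabla u\|_{L_4(\Omega)}\|u\|_{L_4(\Omega)},$$
which tends to zero by (19).

As $m=1$, formula (10) with right-hand side $F-Bw$ shows that $\int_0^T(Bw,u)\,dt$ has a finite limit. The first two terms on the right of (20) are nonnegative, so $|B|^{1/2}u$ is bounded in $L_2(\Omega)$. Hence $|B|^{1/2}w\in L_2(\Omega)$, and $|B|^{1/2}u$ converges to it weakly. It follows that
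$$\int_0^t(Bw,u)\,ds\to\int_0^t\!\!\int_DQ_B(w)\,dxds.$$
Thus (10) holds without $R$. This gives equality in (16) and $w\in CL_2$. Applying the equality to the difference of two solutions gives uniqueness. This proves Lemma 4.

**Theorem 2.** Assume (4) and (5).

(a) For every $v\in\mathcal U$, the set $\mathcal P(v)$ is nonempty, convex, and compact for the convergence $\rightharpoonup$.

(b) If (6) holds, then (13), (14) has exactly one weak solution, and $\Phi_p\in CL_2$.

(c) Let $n\ge3$, $\kappa>0$ and $0\le r<n/2-1$, and let $a,a_1,v,\varphi_1,\varphi_2,f_2$ vanish. There is $f_1\in L_1W_2^r$, vanishing near $\Gamma$, for which (13), (14) has infinitely many weak solutions. For $n\ge5$ one can take $r=1$, so that all conditions in (6) hold except $n\le3$.

**Proof.** (a) Existence and compactness follow from Lemma 3. The set is convex because the equation is affine and the left side of (16) is convex in $w$.

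(b) For $B=g'(\psi_p)^\top$ we have $|B|\le3|a_2||\psi_p|^2$ and $|\nabla B|\le C|\psi_p||\nabla\psi_p|$. By (7) and Theorem 1(b), Lemma 4 applies.

(c) We choose a state concentrated on a thin moving sphere, which acts as a reflecting wall in the conjugate equation. Assume $0\in D$ and use the time $s=T-t$. Then $L=\partial_s-i\beta\Delta$ in (15), with $\beta=-a_0$.

*The state.* For $\sigma>\frac12$ put
$$\rho=s^\sigma,\qquad M=s^{2-4\sigma},\qquad y=x/\rho,\qquad \xi=M(|y|-1).$$
For $s<1$, the shell $\Sigma_s=\{0\le\xi\le3\}$ has volume $O(\rho^n/M)$. Choose $\eta\in C_0^\infty(0,3)$ with $0\le\eta\le1$ and $\eta=1$ on $[1,2]$. Let $\vartheta(s)$ be smooth and equal to $1$ near $s=0$. Take its support so small that on it $s<\min(1,T)$ and the ball $|x|\le4\rho$ lies in $D$. Set
$$\psi_1=\vartheta M\rho^{-1}\eta(\xi)$$
and define $f_1$ by (2).

On the shell, $|\partial_s\xi|\le CM/s\le CM\rho^{-2}$. Hence the spatial derivatives of $f_1$ of order $j$ are $O((M/\rho)^{3+j})$ and are supported in $\Sigma_s$. Using interpolation for fractional $r$, we get
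$$\|f_1\|_{W_2^r}\le CM^{r+5/2}\rho^{n/2-3-r},\qquad \|\psi_1\|^2\le CM\rho^{n-2},\qquad \|\psi_1\|_{L_4(D)}^4\le CM^3\rho^{n-4}.$$
As $\sigma\downarrow\frac12$, the three exponents of $s$ tend to
$$\tfrac12\big(\tfrac n2-3-r\big)>-1,\qquad \tfrac12(n-2)>0,\qquad \tfrac12(n-4)>-1.$$
Fix $\sigma$ close enough to $\frac12$ to preserve these inequalities. Then $f_1\in L_1W_2^r$, and $\psi_1\in CL_2\cap L_4(\Omega)$ is the solution of the reduced problem. Put $B=g'(\psi_1)^\top$.

*An approximate solution.* Let $\phi$ be the first Dirichlet eigenfunction of the unit ball, continued to $\mathbb R^n$ as a radial solution of $\Delta\phi+\lambda_1\phi=0$. Let $\chi$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Using the transformation for expanding cavities (Berry & Klein, 1984), set
$$U(y,s)=\phi(y)\chi(\xi),\qquad Z=\vartheta\rho^{-n/2}e^{i\Theta}U,\qquad \Theta=\frac{\dot\rho|x|^2}{4\beta\rho}-\beta\lambda_1\int_1^s\rho(\tau)^{-2}d\tau.$$
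Near $s=0$, direct differentiation gives
$$LZ=\rho^{-n/2}e^{i\Theta}\Big[U_s+\frac{i\rho\ddot\rho}{4\beta}|y|^2U-\frac{i\beta}{\rho^2}(\Delta_y+\lambda_1)U\Big],\tag{21}$$
where $U_s$ is taken at fixed $y$.

On the shell, $\phi=O(1/M)$. The first two terms in (21) therefore have $L_2(D)$ norms $O(s^{4\sigma-3})$ and $O(s^{2\sigma-2})$, both integrable. The function $(\Delta_y+\lambda_1)U$ is $O(M)$ and is supported in $1\le\xi\le2$, where $\psi_1=M/\rho$. Thus the third term in (21) is bounded by $C|\psi_1|\rho^{-n/2-1}$. The same bound holds for $BZ$. The squared $L_2(\Sigma_s)$ norm of $\rho^{-n/2-1}$ is $O(\rho^{-2}M^{-1})=O(s^{2\sigma-2})$, which is integrable. Away from $s=0$ all terms are bounded. Hence
$$LZ+BZ=r_1+|\psi_1|r_2,\qquad r_1\in L_1L_2,\quad r_2\in L_2(\Omega).$$
As $s\to0$, $Z(s)$ tends weakly to zero, whereas $\|Z(s)\|\to\|\phi\|_{L_2(|y|<1)}>0$. In particular, $Z$ is a weak solution of the last equation with $Z(0)=0$.

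*The correction.* Since $|\psi_1|r_2\in L_{4/3}(\Omega)$, Lemma 2 provides a solution of
$$Le+Be+\varepsilon|e|^2e=r_1+|\psi_1|r_2,\qquad e(0)=0.$$
We have $Q_B(e)\ge\kappa|\psi_1|^2|e|^2$, so (12) and Young's inequality give
$$\|e(s)\|^2+\varepsilon\int_0^s\!\!\int_D|e|^4\le C\Big(\int_0^s\|r_1\|\Big)^2+C\int_0^s\|r_2\|^2,$$
with $C$ independent of $\varepsilon$. By the compactness principle, a limit as $\varepsilon\to0$ gives a weak solution $e$ of the same linear problem as $Z$, with $\|e(s)\|\to0$ as $s\to0$. Thus $Z-e$ is a nonzero solution of the homogeneous problem (15). Its real multiples can be added to any solution furnished by (a). This proves Theorem 2.

For $\Phi\in\mathcal P(v)$ and $h=h_0+ih_1\in\mathcal U$ put
$$\Lambda=\psi_1\bar\Phi_1+\psi_2\bar\Phi_2,\qquad \ell_\Phi(h)=\int_\Omega\big(h_0\operatorname{Re}\Lambda-h_1\operatorname{Im}\Lambda\big)dxdt.\tag{22}$$
The map $\Phi\mapsto\ell_\Phi(h)$ is affine and, by dominated convergence, continuous on $\mathcal P(v)$. The functional $J_0$ is defined on all of $\mathcal U$.

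**Theorem 3.** Assume (4) and (5), and let $v\in\mathcal U$.

(a) For every $h\in\mathcal U$ and every sequence $\theta_k\downarrow0$ there are a subsequence and $\Phi\in\mathcal P(v)$ such that
$$\frac{J_0(v+\theta_kh)-J_0(v)}{\theta_k}\to\ell_\Phi(h).\tag{23}$$

(b) Let (6) hold at $v$, and let $\Phi$ be the solution of (13), (14). Then, as $v',v''\to v$ in $\mathcal U$,
$$J_0(v'')-J_0(v')=\ell_\Phi(v''-v')+o\big(\|v''-v'\|_{\mathcal U}\big).\tag{24}$$
No smoothness of $v'$ or $v''$ is required. In particular, $J_\alpha$ is Fréchet differentiable on $\mathcal U\cap H$, with the sum norm, at every such $v\in\mathcal U\cap H$, and its first variation is
$$\delta J_\alpha(v,h)=\ell_\Phi(h)+2\alpha(v-\omega,h)_H.\tag{25}$$

**Proof.** Let $\psi_p',\psi_p''$ correspond to $v',v''$, and put
$$u_p=\psi_p''-\psi_p',\qquad B_p=\int_0^1g'(\psi_p'+\tau u_p)\,d\tau,\qquad F_p=(-1)^{p+1}(\psi_1'+\psi_1''-\psi_2'-\psi_2'').$$
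Then $B_p$ is accretive, $u_p\in L_4(\Omega)$, $u_p(0)=0$, and
$$L_vu_p+B_pu_p=i(v''-v')\psi_p''+i(v'-v)u_p,\qquad J_0(v'')-J_0(v')=\sum_p\int_0^T(F_p,u_p)\,dt.$$
Apply Lemma 3(b), in reversed time, to the problem
$$(L_v^*+B_p^\top)(i\tilde\Phi_p)=F_p,\qquad \tilde\Phi_p(T)=0.$$
Formula (17) gives the exact increment formula
$$J_0(v'')-J_0(v')=\sum_p\int_0^T\big((v''-v')\psi_p''+(v'-v)u_p,\ \tilde\Phi_p\big)dt.\tag{26}$$

Let $v',v''\to v$ along sequences. By Theorem 1(a), $B_p\to g'(\psi_p)$ in $L_2(\Omega)$ and $F_p\to2(-1)^{p+1}(\psi_1-\psi_2)$ in $CL_2$. The operator $L_v^*$ is fixed. By Lemma 3(a), a subsequence satisfies $\tilde\Phi\rightharpoonup\Phi$ for some $\Phi\in\mathcal P(v)$. Taking $v'=v$ and $v''=v+\theta_kh$, and dividing (26) by $\theta_k$, we obtain (23).

Under (6), Lemma 4 shows that the limit $\Phi$ is unique and satisfies the energy equality. Lemma 3(a) then gives $\sup_t\|\tilde\Phi_p-\Phi_p\|\to0$ without passing to a subsequence. By (26) and Theorem 1(a), the remainder in (24) is at most
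$$C\|v''-v'\|_{\mathcal U}\sum_p\Big(\|\psi_p''-\psi_p\|_{CL_2}+\sup_t\|\tilde\Phi_p-\Phi_p\|+\|v'-v\|_{\mathcal U}\Big).$$
This gives (24). Adding the derivative of the quadratic penalty gives (25). This proves Theorem 3.

In (23), $\Phi$ may depend on $h$. The next theorem shows that at an optimal control a single conjugate state serves all admissible variations. Conditions (6) are not needed.

**Theorem 4.** Assume (4) and (5), with any $n\ge1$, and let $v^*$ minimize $J_\alpha$ on $V$.

(a) If $V$ is convex, there is $\Phi^*\in\mathcal P(v^*)$ such that, with $\Lambda^*=\psi_1^*\bar\Phi_1^*+\psi_2^*\bar\Phi_2^*$ and $\psi_p^*$ the states of $v^*$,
$$\int_\Omega\big[(v_0-v_0^*)\operatorname{Re}\Lambda^*-(v_1-v_1^*)\operatorname{Im}\Lambda^*\big]dxdt+2\alpha(v^*-\omega,v-v^*)_H\ge0\quad\text{for all }v\in V.\tag{27}$$

(b) Let $H=L_2(\Omega)$, and let $V$ consist of all measurable functions with values in a nonempty compact set $K\subset\mathbb C$, not necessarily convex. Then there is $\Phi^*\in\mathcal P(v^*)$ such that, almost everywhere in $\Omega$,
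$$\operatorname{Re}(v^*\Lambda^*)+\alpha|v^*-\omega|^2=\min_{z\in K}\big[\operatorname{Re}(z\Lambda^*)+\alpha|z-\omega|^2\big].\tag{28}$$

**Proof.** We begin with a selection principle. Let $\mathcal A$ be a family of continuous affine real functions on $\mathcal P(v^*)$. Suppose that each finite convex combination of its members is nonnegative at some point. Then all its members are nonnegative at a common point.

Indeed, otherwise compactness gives $A_1,\dots,A_N\in\mathcal A$ with no such point. The compact convex set
$$\{(A_1(\Phi),\dots,A_N(\Phi)):\Phi\in\mathcal P(v^*)\}$$
is then disjoint from $[0,\infty)^N$. Strict separation gives $\lambda_j\ge0$ with $\sum\lambda_j=1$ and $\sum\lambda_jA_j<0$ on $\mathcal P(v^*)$, a contradiction.

(a) For $v\in V$ put
$$A_v(\Phi)=\ell_\Phi(v-v^*)+2\alpha(v^*-\omega,v-v^*)_H.$$
We have $J_\alpha(v^*+\theta(v-v^*))\ge J_\alpha(v^*)$ for $0<\theta<1$. By Theorem 3(a), $A_v$ is nonnegative at some point of $\mathcal P(v^*)$. Since $V$ is convex, the family $\{A_v\}$ is closed under convex combinations. The selection principle gives (27).

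(b) Now put
$$A_v(\Phi)=\ell_\Phi(v-v^*)+\alpha\|v-\omega\|_H^2-\alpha\|v^*-\omega\|_H^2.$$
We verify the hypothesis of the selection principle by rapid switching in time (Warga, 1972). Fix $v^1,\dots,v^N\in V$, convex weights $\lambda_1,\dots,\lambda_N$, and $\theta\in(0,1)$. Set
$$v^0=v^*,\qquad \theta_0=1-\theta,\qquad \theta_j=\theta\lambda_j,\qquad \hat v=\sum_{j=0}^N\theta_jv^j.$$
Divide $(0,T)$ into $k$ equal intervals, and divide each of these in the proportions $\theta_0,\dots,\theta_N$. Let $\chi_{jk}(t)$ be the indicator of the union of the $j$-th parts. Then $\chi_{jk}\to\theta_j$ weakly-* in $L_\infty(0,T)$. The controls $v^{(k)}=\sum_j\chi_{jk}v^j$ belong to $V$, and
$$\|v^{(k)}-\omega\|_H^2\to\sum_{j=0}^N\theta_j\|v^j-\omega\|_H^2.$$

For fixed $p$, let $\hat\psi$ and $\hat\psi+u_k$ be the states of $\hat v$ and $v^{(k)}$. By (10) and monotonicity of $g$,
$$\tfrac12\|u_k(t)\|^2\le C\int_0^t\|u_k\|^2ds+\sum_{j=0}^N\int_0^t(\chi_{jk}-\theta_j)\,(iv^j\hat\psi,u_k)\,ds.$$
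By the compactness principle, a subsequence of $u_k$ converges in the sense $\rightharpoonup$. The functions $(iv^j\hat\psi,u_k)$ then converge in $L_1(0,T)$ by dominated convergence. Hence the last sum is bounded and tends to zero for each $t$. Gronwall's lemma gives $u_k\to0$ in $L_2(\Omega)$.

Passing to the limit in $J_\alpha(v^{(k)})\ge J_\alpha(v^*)$, we obtain
$$J_0\Big(v^*+\theta\sum_{j=1}^N\lambda_j(v^j-v^*)\Big)-J_0(v^*)+\alpha\theta\sum_{j=1}^N\lambda_j\big(\|v^j-\omega\|_H^2-\|v^*-\omega\|_H^2\big)\ge0.$$
Divide by $\theta$ and apply Theorem 3(a). It follows that $\sum\lambda_jA_{v^j}$ is nonnegative at some point of $\mathcal P(v^*)$.

The selection principle gives $\Phi^*$ with $A_v(\Phi^*)\ge0$ for all $v\in V$. Take $v=z$ on an arbitrary measurable subset of $\Omega$ and $v=v^*$ elsewhere, with $z$ in a countable dense subset of $K$. By continuity in $z$, (28) follows. This proves Theorem 4.

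With the choice of $H$ and $V$ made in Salmanov (2025), (25) and (27) become formulas (34) and (35) of that paper.

## Conclusion

For the damped cubic equation in a smooth bounded domain, under (4) and (5), the variational inequality is necessary for optimality on convex control sets in every dimension. Neither boundedness of the state nor uniqueness of the conjugate state is needed. For compact pointwise constraints and an $L_2$ penalty, the minimum principle (28) holds without convexity. Under the additional conditions (6), the conjugate state is unique and determines the Fréchet derivative of the criterion.

## Recommendations

Theorem 2(c) concerns weak solutions. It does not show that $\mathcal P(v)$ can have several elements or that $J_0$ can fail to be differentiable, and both questions deserve study. Uniqueness for the conjugate problem is also left undecided for finite-energy data when $n=4$, and for data of smoothness $\frac12\le r<1$ when $n=3$.

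## References

Barbu, V., Röckner, M., & Zhang, D. (2018). Optimal bilinear control of nonlinear stochastic Schrödinger equations driven by linear multiplicative noise. *Annals of Probability, 46*(4), 1957–1999.

Berry, M. V., & Klein, G. (1984). Newtonian trajectories and quantum waves in expanding force fields. *Journal of Physics A, 17*, 1805–1815.

Blair, M. D., Smith, H. F., & Sogge, C. D. (2012). Strichartz estimates and the nonlinear Schrödinger equation on manifolds with boundary. *Mathematische Annalen, 354*, 1397–1430. arXiv:1004.3976.

Constantin, P., E, W., & Titi, E. S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Communications in Mathematical Physics, 165*, 207–209.

DiPerna, R. J., & Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae, 98*, 511–547.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences of the USA, 39*, 42–47.

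Hintermüller, M., Marahrens, D., Markowich, P. A., & Sparber, C. (2013). Optimal bilinear control of Gross–Pitaevskii equations. *SIAM Journal on Control and Optimization, 51*(3), 2509–2543.

Iskenderov, A., Yagub, G., & Salmanov, V. (2018). Solvability of the initial-boundary value problem for the nonlinear Schrödinger equation with a special gradient term and with a complex potential. *Scientific Works of Nakhchivan State University, Series of Physical, Mathematical and Technical Sciences, 4*(93), 28–43.

Lions, J.-L. (1969). *Quelques méthodes de résolution des problèmes aux limites non linéaires*. Dunod.

Mahmudov, N. M. (2010). An optimal control problem for the Schrödinger equation with a real-valued factor. *Russian Mathematics, 54*(11), 27–35.

Okazawa, N., & Yokota, T. (2002). Monotonicity method applied to the complex Ginzburg–Landau and related equations. *Journal of Mathematical Analysis and Applications, 267*, 247–263.

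Salmanov, V. (2020). Existence and uniqueness of the solution to the optimal control problem with integral criterion over the entire domain for a nonlinear Schrödinger equation with a special gradient term. *Control and Cybernetics, 49*(3).

Salmanov, V. I. (2025). Optimal control problem and integral quality criteria with a special gradient term. *The Eurasia Proceedings of Science, Technology, Engineering and Mathematics, 34*, 310–319.

Sturm, K. (2015). Minimax Lagrangian approach to the differentiability of nonlinear PDE constrained shape functions without saddle point assumption. *SIAM Journal on Control and Optimization, 53*(4), 2017–2039.

Warga, J. (1972). *Optimal control of differential and functional equations*. Academic Press.

Zhang, D. (2020). Optimal bilinear control of stochastic nonlinear Schrödinger equations: Mass-(sub)critical case. *Probability Theory and Related Fields, 178*, 69–120.
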